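# A short proof of the error bounds for a box-based multi-category classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the generalization error of classifiers that give each point the category of the nearest labeled box. Their bounds depend on the number of boxes and on the margin achieved on the training sample. In this paper we prove both of their theorems, with smaller constants, by a direct argument. We divide the classifiers into cells so small that, if one member of a cell achieves the margin on the sample, then every member classifies the sample correctly. It is then enough to test one bad classifier from each cell. The only probabilistic facts needed for the main theorem are the union bound and the inequality $(1-p)^m\le e^{-pm}$.

*Keywords:* Multi-category classification, boxes, margin, generalization error, Occam's razor.

## 1. Classification by the nearest box

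A collection of labeled boxes can be made into a classifier on the whole domain by giving each point the label of the box closest to it. Felici, Simeone and Spinelli [9] proposed multi-category classifiers of this kind, and Anthony and Ratsaby [1] analysed their generalization error. Related analyses cover two categories [2] and general metric spaces [3].

The main result of [1], its Theorem 2.2, concerns classifiers that achieve a margin $\gamma$ at every sample point. Its proof introduces a second sample, averages over a group of permutations, and rounds the boxes to a grid. It then compares each classifier with its rounded version at margin $\gamma/2$, and adapts a result of Bartlett [5] so that $\gamma$ may depend on the sample. A second result, Theorem 2.7 of [1], permits margin errors and is deduced from a general theorem of Guermeur [10].

A shorter general route to margin bounds is known. One constructs a finite family of approximating classifiers and considers their loss at margin $\gamma/2$. One comparison shows that this auxiliary loss dominates the true error of the original classifier. A second shows that, on the sample, it is dominated by the original margin error. A bound for finite classes links the two. This scheme appears, with random approximants, in Schapire *et al.* [13]. Biggs and Guedj [7, Section 2] give a general PAC-Bayesian form that includes uniform covers; see also Arora *et al.* [4, Section 2]. Those papers do not treat boxes, but their method could be applied to the rounded classifiers of [1], and it already avoids the second sample.

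The proof here also dispenses with the rounded classifiers, the auxiliary loss and the first comparison. We represent a group of nearby classifiers by a member that has *large true error*, so there is no true error to transfer. This leaves one comparison on the sample and one union bound, which handles all margins and all numbers of boxes together.

The remaining ingredients are classical. The union bound is the Occam's razor argument of Blumer *et al.* [8], in its weighted form (see [12]). Sharing the confidence parameter among scales is standard in structural risk minimization [5, 14]. Subdividing a parameter space is familiar from bracketing arguments [15, Example 19.7], and finite subfamilies that depend on the distribution were used by Benedek and Itai [6]. The observation that moving a box slightly has little effect on distances is also the geometric basis of [1].

We now define the classifiers. Let $C\ge2$ and $[C]=\{1,\dots,C\}$. For $u,v\in[0,1]^n$ with $u_i\le v_i$ for all $i$, the corresponding *box* is
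$$\mathbf I(u,v)=[u_1,v_1]\times\cdots\times[u_n,v_n].$$
Distances are measured in the Manhattan metric $d(x,x')=\sum_i|x_i-x'_i|$, with $d(x,S)=\inf_{x'\in S}d(x,x')$ and $d(x,\emptyset)=\infty$.

Let $\mathcal S$ be a list of $B\ge1$ boxes, each with a label from $[C]$, and let $S_k$ be the union of those labeled $k$. The classifier $h_{\mathcal S}$ assigns to $x$ a category $k$ that minimizes $d(x,S_k)$. We write $H_B$ for the set of these classifiers. We regard the list as part of the classifier, so a member of $H_B$ is specified by $B$ labels and $2nB$ endpoints in $[0,1]$. In [1] the sets $S_k$ are required to be disjoint. Everything below holds with or without that requirement.

## 2. Error bounds in terms of the margin

We first treat a margin achieved on the whole sample, and then allow some sample points to fall short of it.

### 2.1. A margin at every sample point

Let $Z=[0,1]^n\times[C]$.

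**Definition 2.1.** *For $\gamma\ge0$, the classifier $h_{\mathcal S}$ achieves margin $\gamma$ on $(x,y)\in Z$ if*
$$d(x,S_l)>d(x,S_y)+\gamma\quad\text{for every }l\ne y.$$
*It is correct on $(x,y)$ if it achieves margin $0$ there. Either property holds on a sample $\mathbf z\in Z^m$ if it holds at all $m$ points of $\mathbf z$.*

The sample points are drawn independently from a Borel probability measure $P$ on $Z$. As in [1], ties count as mistakes, so the *error* of a classifier is
$$\mathrm{er}_P(h_{\mathcal S})=P\big(\{(x,y):h_{\mathcal S}\text{ is not correct on }(x,y)\}\big).$$
Both of our bounds involve the quantity
$$\Lambda(B,\gamma,\delta)=2nB\ln\frac{4n}{\gamma}+B\ln(2C)+\ln\frac{4n}{\delta\gamma}.$$

**Theorem 2.2.** *Fix $P$, $m\ge1$ and $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, the following holds simultaneously for all $B\ge1$, all $\gamma\in(0,n]$ and all $h_{\mathcal S}\in H_B$. If $h_{\mathcal S}$ achieves margin $\gamma$ on $\mathbf z$, then*
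$$\mathrm{er}_P(h_{\mathcal S})<\frac{\Lambda(B,\gamma,\delta)}{m}.$$

Under the same hypotheses, Theorem 2.2 of [1] gives the bound
$$\frac2m\left(2nB\log_2\frac{12n}{\gamma}+2B\log_2C+\log_2\frac{4n}{\delta\gamma}\right).$$
Since $2C\le C^2$, a term-by-term comparison shows that this exceeds $\Lambda/m$ by a factor of at least $2/\ln2>2.88$. So the theorem above contains that of [1].

### 2.2. Proof of Theorem 2.2

For an integer $r\ge1$, partition $[0,1]$ into $2^r$ intervals of length $2^{-r}$. Put two members of $H_B$ in the same *$r$-cell* if corresponding boxes have the same label and corresponding endpoints lie in the same interval. Then $H_B$ has at most $C^B2^{2nBr}$ $r$-cells.

**Lemma 2.3.** *Let $h_{\mathcal S}$ and $h_{\mathcal T}$ lie in the same $r$-cell, where $2^r\ge 2n/\gamma$. If $h_{\mathcal S}$ achieves margin $\gamma$ on $(x,y)$, then $h_{\mathcal T}$ is correct on $(x,y)$.*

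**Proof:** Minimizing in each coordinate separately gives
$$d(x,\mathbf I(u,v))=\sum_{i=1}^n\max\{u_i-x_i,\ 0,\ x_i-v_i\}.\tag{1}$$
So the distances from $x$ to corresponding boxes of $\mathcal S$ and $\mathcal T$ differ by at most $n2^{-r}\le\gamma/2$. Taking the minimum over the boxes with a given label, we obtain, for each $l\ne y$,
$$d(x,T_l)\ \ge\ d(x,S_l)-\frac\gamma2\ >\ d(x,S_y)+\frac\gamma2\ \ge\ d(x,T_y).$$
(If no box has label $l$, the first two expressions are both infinite.) □

To prove the theorem, define
$$\epsilon(B,r)=\frac1m\ln\left(C^B2^{2nBr}\cdot\frac{2^{B+r}}{\delta}\right).$$
For all $B,r\ge1$, from each $r$-cell of $H_B$ that contains a classifier of error at least $\epsilon(B,r)$, select one such classifier. The selection depends on $P$ but not on the sample.

A fixed classifier of error $p$ is correct on $\mathbf z$ with probability $(1-p)^m\le e^{-pm}$. Hence the probability that some selected classifier is correct on $\mathbf z$ is at most
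$$\sum_{B,r\ge1}C^B2^{2nBr}e^{-m\epsilon(B,r)}=\sum_{B,r\ge1}\frac{\delta}{2^{B+r}}=\delta.\tag{2}$$

Suppose that no selected classifier is correct on $\mathbf z$, and that $h_{\mathcal S}\in H_B$ achieves margin $\gamma\in(0,n]$ on $\mathbf z$. Take the integer $r\ge1$ with
$$\frac{2n}{\gamma}\le2^r<\frac{4n}{\gamma}.\tag{3}$$
By Lemma 2.3, every member of the $r$-cell of $h_{\mathcal S}$ is correct on $\mathbf z$. So nothing was selected from this cell, which means that all its members have error less than $\epsilon(B,r)$. In particular,
$$\mathrm{er}_P(h_{\mathcal S})<\epsilon(B,r)=\frac1m\left(2nB\ln 2^r+B\ln(2C)+\ln\frac{2^r}{\delta}\right)<\frac{\Lambda(B,\gamma,\delta)}m.\qquad\square$$

### 2.3. Permitting margin errors on the sample

Let $E^\gamma_{\mathbf z}(h_{\mathcal S})$ be the fraction of the points of $\mathbf z$ on which $h_{\mathcal S}$ fails to achieve margin $\gamma$. The same cells give a bound that applies when this fraction is positive.

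**Theorem 2.4.** *Fix $P$, $m\ge1$ and $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, simultaneously for all $B\ge1$, all $\gamma\in(0,n]$ and all $h_{\mathcal S}\in H_B$,*
$$\mathrm{er}_P(h_{\mathcal S})\le E^\gamma_{\mathbf z}(h_{\mathcal S})+\sqrt{\frac{\Lambda(B,\gamma,\delta)}{2m}}+\frac1m.$$

Theorem 2.7 of [1] is this statement for $\gamma\in(0,1)$, with the square root replaced by $\sqrt{2\Lambda'/m}$, where
$$\Lambda'=2nB\ln\frac{6n}{\gamma}+2B\ln C+\ln\frac{2n}{\gamma\delta}.$$
We have
$$\Lambda'-\Lambda=2nB\ln\frac32+B\ln\frac C2-\ln2\ \ge\ \ln\frac98\ >\ 0.$$
So Theorem 2.4 contains that result, and its square-root term is less than half as large.

### 2.4. Proof of Theorem 2.4

We use Hoeffding's inequality [11]: if $\hat p$ is the mean of $m$ independent $\{0,1\}$-valued variables, each with expectation $p$, then $\Pr(\hat p\le p-t)\le e^{-2mt^2}$ for every $t>0$.

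This time, for all $B,r\ge1$, select from every nonempty $r$-cell of $H_B$ a classifier $h_{\mathcal T}$ whose error is within $1/m$ of the supremum of the errors in that cell. By Hoeffding's inequality, the estimate
$$\mathrm{er}_P(h_{\mathcal T})\le E^0_{\mathbf z}(h_{\mathcal T})+\sqrt{\epsilon(B,r)/2}\tag{4}$$
fails with probability at most $e^{-m\epsilon(B,r)}$. By (2), with probability at least $1-\delta$ it holds for all the cells at once.

Suppose that it does. Given $h_{\mathcal S}\in H_B$ and $\gamma\in(0,n]$, take $r$ as in (3), and let $h_{\mathcal T}$ be the classifier selected from the $r$-cell of $h_{\mathcal S}$. Lemma 2.3 gives $E^0_{\mathbf z}(h_{\mathcal T})\le E^\gamma_{\mathbf z}(h_{\mathcal S})$, and $\epsilon(B,r)<\Lambda(B,\gamma,\delta)/m$ as before. Hence, by (4),
$$\mathrm{er}_P(h_{\mathcal S})\le\mathrm{er}_P(h_{\mathcal T})+\frac1m\le E^\gamma_{\mathbf z}(h_{\mathcal S})+\sqrt{\frac{\Lambda(B,\gamma,\delta)}{2m}}+\frac1m.\qquad\square$$

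## 3. Conclusions

We have obtained both error bounds of [1], with smaller constants, from one observation: a margin achieved by one classifier shows that its whole cell is correct on the sample. A cell containing a classifier of large error is unlikely to have this property, because that one classifier is unlikely to be correct.

The geometry enters only through the number of cells and formula (1), so other metrics can be handled in the same way. For the supremum metric, the sum in (1) becomes a maximum, and Lemma 2.3 needs only $2^r\ge2/\gamma$. Both theorems then hold for $\gamma\in(0,1]$, with $4n$ replaced by $4$ inside the logarithms in $\Lambda$.

## References

[1] M. Anthony and J. Ratsaby. Analysis of a multi-category classifier. *Discrete Applied Mathematics*, 160:2329–2338, 2012.

[2] M. Anthony and J. Ratsaby. A hybrid classifier based on boxes and nearest neighbors. *Discrete Applied Mathematics*, 172:1–11, 2014.

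[3] M. Anthony and J. Ratsaby. Multi-category classifiers and sample width. *Journal of Computer and System Sciences*, 82(8):1223–1231, 2016.

[4] S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. In *Proceedings of ICML*, 2018. arXiv:1802.05296.

[5] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

[6] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.

[7] F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. In *Proceedings of AISTATS*, 2022. arXiv:2107.03955.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

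[9] G. Felici, B. Simeone, and V. Spinelli. Classification techniques and error control in logic mining. In *Data Mining*, volume 8 of *Annals of Information Systems*, pages 99–119, 2010.

[10] Y. Guermeur. VC theory of large margin multi-category classifiers. *Journal of Machine Learning Research*, 8:2551–2594, 2007.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[12] J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

[13] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.

[14] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5):1926–1940, 1998.

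[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
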